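# The Oracle Approximability of the Shortest Path Problem on Greedoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd's shortest path problem is solved by the greedy algorithm on greedoids with suitable union and intersection properties. The cost of weakening these properties is determined here, up to constant factors, for nonnegative weights and greedoids given by a membership oracle. With $n$ elements and $Q$ queries, where $n^4\le Q\le 2^{\delta n}$ for a small constant $\delta>0$, the best approximation ratio in each of nine classes is $1$, $\Theta(n/\log Q)$, $\Theta(n)$, or $\Theta(n^2/\log Q)$. In particular, ratio $o(n)$ on local poset greedoids requires $2^{\Omega(n)}$ queries, even with unit weights and randomization. It is also shown that the worst-case ratio of the greedy algorithm on interval greedoids, for solutions with $k$ elements, is exactly $2^{k-1}/k$.

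## 0.1 Introduction

Shortest path trees and minimum weight matroid bases are special cases of a single problem on greedoids, introduced by Boyd [1988]. He proved that the greedy algorithm solves it in three situations: when the feasible sets are closed under union; when they are closed under intersection and locally under union; and when they are locally closed under both operations and satisfy a further condition, the union closure property. The present paper asks how much survives under weaker hypotheses if any algorithm may be used and an approximate answer is accepted.

Korte, Lovász, and Schrader [1991, p. 156] asserted that the two local properties, which define *local poset greedoids*, already make the greedy algorithm optimal. Szeszlér [2021] refuted this with an example on which it loses a factor $10/9$, and he generalized Boyd's third theorem [2021] [2022]. Hardness results are known for maximizing linear functions on greedoids [Mielikäinen and Ukkonen 2004] and antimatroids [Cardinal, Doignon, and Merckx 2015]. We know of no earlier approximation thresholds for Boyd's objective.

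Closure under union may be assumed globally, locally, or not at all, and the same holds for intersection. For each of the resulting nine classes we determine, up to a constant factor, the best ratio obtainable with a given number of membership queries, from $n^4$ to $2^{\delta n}$.

The main construction combines Boyd's two motivating examples by placing a matroid on the vertices of a rooted graph. The result is a local poset greedoid. With unit weights, every feasible solution is within a factor $n$ of the optimum, and we show that $2^{\delta n}$ queries cannot guarantee a factor $\delta n$. A linear ratio is also NP-hard to attain on explicitly given instances. The matching upper bound comes from Prim's rule, which ignores path lengths. The Dijkstra-like greedy algorithm is exponentially worse.

The construction draws on earlier ideas. Hiding one basis in a paving matroid goes back to the exact oracle lower bounds of Lovász [1981] and Jensen and Korte [1982]; see also Doron-Arad, Kulik, and Shachnai [2024]. Matroids with many prescribed sets of low rank were used by Balcan and Harvey [2011], and ours are elementary split matroids in the sense of Bérczi et al. [2022]. Two recent preprints build such matroids from codes [arXiv:2612.35578] and prove oracle lower bounds for approximating the intersection of many matroids [arXiv:2612.07662]. We also use expander codes [Sipser and Spielman 1996] and the clustering of their approximate codewords, familiar from Anshu, Breuckmann, and Nirkhe [2023].

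Sections 0.2 and 0.3 give the definitions and state the classification. Sections 0.4 and 0.5 analyze the greedy algorithm and prove the upper bounds. Sections 0.6 through 0.9 contain the four lower bounds, with the main construction last. Some remaining questions close the paper.

## 0.2 Preliminary Definitions

We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X-\{x\}$. Logarithms have base 2.

**Definition:** A *greedoid* $(E,\mathcal F)$ consists of a finite set $E$ and a family $\mathcal F$ of *feasible* subsets such that

1. $\emptyset\in\mathcal F$;
2. whenever $X,Y\in\mathcal F$ and $|X|<|Y|$, some $y\in Y-X$ has $X+y\in\mathcal F$.

Applying the second property is called *augmenting $X$ from $Y$*. Following Boyd, we assume that every element lies in a feasible set. The set of *continuations* of $X\in\mathcal F$ is
$$\Gamma(X)=\{x\in E-X: X+x\in\mathcal F\}.$$
A *basis* of $A\subseteq E$ is a maximal feasible subset of $A$. All bases of $A$ have the same size, which for $A=E$ is the *rank* of the greedoid. A word of distinct elements is *feasible* if each prefix forms a feasible set. If $X\subseteq Y$ are feasible, every feasible ordering of $X$ extends to one of $Y$.

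**Definition:** A greedoid has the *union property* if $X\cup Y\in\mathcal F$ for all $X,Y\in\mathcal F$. It has the *local union property* if this holds whenever $X$ and $Y$ lie in a common feasible set. The *intersection* and *local intersection properties* are defined likewise with $X\cap Y$.

Greedoids with the union property are *antimatroids*, those with the local union property are *interval greedoids*, and those with both local properties are *local poset greedoids*. Two standard facts will be used [Björner and Ziegler 1992].

- A union-closed family containing $\emptyset$ is an antimatroid if every nonempty member remains in the family after deletion of a suitable element.
- *Subword exchange.* If $\alpha,\beta$ are feasible words of an interval greedoid and $|\alpha|>|\beta|$, then $\alpha$ has a subsequence $\alpha'$ of length $|\alpha|-|\beta|$ such that $\beta\alpha'$ is feasible.

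**Definition:** Let $w$ assign nonnegative weights to $E$, and write $w(X)=\sum_{x\in X}w(x)$. A *support* for $x$ is a feasible set containing $x$. The *value* $v(x,A)$ is the least weight of a support for $x$ inside $A$. For $X\in\mathcal F$, put
$$W(X)=\sum_{x\in X}v(x,X).$$

**Definition:** *The Shortest Path Problem* [Boyd 1988]. Given a greedoid, nonnegative weights, and a positive integer $k$ at most the rank, minimize $W(X)$ over the feasible sets of size $k$. These sets are called *solutions*, and the minimum is denoted $\mathrm{OPT}$.

Every feasible set satisfies
$$w(X)\le W(X)\le |X|\,w(X).\tag{1}$$

**Definition:** The *greedy algorithm* starts with $X=\emptyset$ and, $k$ times, adds an $x\in\Gamma(X)$ minimizing $W(X+x)$. *Prim's rule* instead adds an $x\in\Gamma(X)$ minimizing $w(x)$. Ties are broken arbitrarily.

## 0.3 Queries and Approximation Ratios

An algorithm is given $E$, $w$, and $k$. It learns about $\mathcal F$ by *queries* of the form "is $X$ feasible?" Its other computation is unrestricted.

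**Definition:** A randomized algorithm *attains ratio $R$ with $Q$ queries* on a class of instances if, on each of them, it makes at most $Q$ queries and returns with probability at least $1/2$ a solution $X$ with $W(X)\le R\cdot\mathrm{OPT}$.

Throughout, $n$ is an upper bound on $|E|$.

**Theorem 1:** There is a constant $\delta>0$ such that, for all sufficiently large $n$ and all $Q$ with $n^4\le Q\le2^{\delta n}$, the best ratio attainable with $Q$ queries on greedoids with at most $n$ elements is as follows.

| Properties assumed | intersection | local intersection | none |
|---|---|---|---|
| **union** | $1$ | $1$ | $\Theta(n/\log Q)$ |
| **local union** | $1$ | $\Theta(n)$ | $\Theta(n)$ |
| **none** | $\Theta(n/\log Q)$ | $\Theta(n^2/\log Q)$ | $\Theta(n^2/\log Q)$ |

The implied constants are absolute, and the upper bounds are attained deterministically.

The entries equal to 1 are due to Boyd. The proof of the theorem is completed at the end of Section 0.9. From now on, statements involving $Q$ assume that $n$ is sufficiently large and that $n^4\le Q\le 2^{\delta n}$ with $\delta$ sufficiently small.

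We first record when values can be computed.

**Proposition 1:** Suppose $(E,\mathcal F)$ has the local intersection property. For $x\in X\in\mathcal F$, the value $v(x,X)$ can be computed with fewer than $n^2$ queries. Hence $n^3$ queries suffice to test a set for feasibility and evaluate $W$ on it. Under the intersection property, $v(x,X)$ is a number $v(x)$ independent of $X$.

**Proof:** The intersection $P^*$ of all supports for $x$ inside $X$ is a support, so $v(x,X)=w(P^*)$. Start with $P=X$ and delete elements other than $x$, one at a time, for as long as feasibility can be preserved. If $P\ne P^*$, augmenting $P^*$ from $P$ to size $|P|-1$ shows that another deletion is possible. The process therefore ends at $P^*$. Under the intersection property, $P^*$ is the intersection of all supports for $x$ in $E$. □

The lower bounds use a standard indistinguishability argument.

**Proposition 2:** Fix $E$, $w$, and $k$. Let $\mathcal F_0$ be a greedoid and $\mathcal F_\theta$ a random greedoid on $E$, all of rank at least $k$. Suppose that for each $X\subseteq E$ the two disagree about the feasibility of $X$ with probability at most $p$.

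(a) A deterministic algorithm making at most $Q$ queries has the same run on both with probability at least $1-Qp$.

(b) Suppose that all these greedoids have the local intersection property, that $(Q+n^3)p<1/2$, and that $\mathrm{OPT}(\mathcal F_\theta)\le U$ always, where $U>0$. Then no ratio below $\mathrm{OPT}(\mathcal F_0)/U$ is attainable on these instances with $Q$ queries.

**Proof:** (a) Take a union bound over the queries made on $\mathcal F_0$.

(b) Fix the random choices of an algorithm, and let it finish by testing and evaluating its output as in Proposition 1. On $\mathcal F_0$ it cannot report a solution with $W<\mathrm{OPT}(\mathcal F_0)$. By (a), it does so on $\mathcal F_\theta$ with probability at most $(Q+n^3)p$. This bound survives averaging over the algorithm's random choices. A ratio below $\mathrm{OPT}(\mathcal F_0)/U$ would require probability at least $1/2$. □

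## 0.4 Two Greedy Algorithms on Interval Greedoids

In this section $(E,\mathcal F)$ is an interval greedoid. The first proposition is a standard consequence of subword exchange.

**Proposition 3:** Let $X\subseteq X'$ and $P$ be feasible. If $P$ meets $\Gamma(X')$, then $P$ meets $\Gamma(X)$.

**Proof:** Let $q\in P\cap\Gamma(X')$ and suppose $P\cap\Gamma(X)=\emptyset$. Then $X$ is a basis of $X\cup P$. Extend $P$ to another basis of $X\cup P$, with feasible ordering $\beta$. Take a feasible ordering $\alpha\gamma$ of $X'+q$ in which $\alpha$ orders $X$.

Subword exchange gives a subsequence $\gamma'$ of $\alpha\gamma$, of length $|\gamma|$, such that $\beta\gamma'$ is feasible. Its first letter is not in $X$, since $\beta$ orders a basis of $X\cup P$. Thus $\gamma'=\gamma$. But then $q$ occurs twice in $\beta\gamma'$. □

For a feasible word $x_1\ldots x_k$, put $X_j=\{x_1,\ldots,x_j\}$, $d_0=0$, and
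$$d_j=\min\{w(P):P\in\mathcal F,\ P\cap\Gamma(X_{j-1})\ne\emptyset\}\qquad(1\le j\le k).$$
Let $\mu_1\le\dots\le\mu_k$ be the values $v(y,Y)$ of the elements of an optimal solution $Y$.

**Proposition 4:** For $1\le j\le k$, $d_{j-1}\le d_j\le\mu_j$.

**Proof:** The first inequality follows from Proposition 3. For the second, choose supports inside $Y$, each of weight at most $\mu_j$, for $j$ distinct elements. Their union is feasible and has at least $j$ elements, so it meets $\Gamma(X_{j-1})$. Hence one of the supports does. □

**Theorem 2:** On an interval greedoid, Prim's rule returns a solution with $W\le\frac{k+1}{2}\,\mathrm{OPT}$.

**Proof:** The rule gives $w(x_j)\le d_j\le\mu_j$. Since $X_j$ supports $x_j$,
$$W(X_k)\le\sum_{j=1}^k w(X_j)\le\sum_{j=1}^k(k-j+1)\mu_j\le\frac{k+1}{2}\sum_{j=1}^k\mu_j.$$
The last step is Chebyshev's sum inequality. □

**Theorem 3:** For every $k$, the worst-case ratio of the greedy algorithm on interval greedoids is exactly $2^{k-1}/k$. This ratio occurs on a local poset greedoid with $2k-1$ elements.

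**Proof:** Let $x_1\ldots x_k$ be generated by the greedy algorithm. We first show that
$$W(X_j)\le2W(X_{j-1})+d_j-d_{j-1}.\tag{2}$$
Choose an inclusion-minimal $P$ attaining $d_j$, and let $q$ end a feasible ordering of $P$. By minimality, $P-q$ avoids $\Gamma(X_{j-1})$, so $q\in\Gamma(X_{j-1})$.

Let $i\le j-1$ be the least index for which $P-q$ avoids $\Gamma(X_i)$. Then $w(P-q)\ge d_i$, and so $w(q)\le d_j-d_i$. By Proposition 3, $P$ meets $\Gamma(X_i)$, necessarily in $q$. Hence $X_i+q$ supports $q$, and
$$v(q,X_{j-1}+q)\le w(X_i)+d_j-d_i\le W(X_{j-1})+d_j-d_{j-1}.$$
For $i=j-1$, the second inequality is (1). For $i<j-1$, every support for $x_{j-1}$ meets $\Gamma(X_{j-2})$, so $W(X_{j-1})\ge w(X_i)+d_{j-1}$, which again suffices. Adding $q$ does not increase the values of earlier elements, and the greedy choice is at least as good as $q$. This proves (2).

The differences $d_j-d_{j-1}$ are nonnegative, and $2^{i-1}/i$ is nondecreasing on the positive integers. Therefore
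$$W(X_k)\le\sum_{j=1}^k2^{k-j}(d_j-d_{j-1})\le\frac{2^{k-1}}{k}\sum_{j=1}^k(k-j+1)(d_j-d_{j-1})=\frac{2^{k-1}}k\sum_{j=1}^kd_j.$$
Proposition 4 now gives the upper bound.

For the lower bound, let $E=\{a_1,\ldots,a_k,b_2,\ldots,b_k\}$. Call a set feasible if its elements have distinct indices and, whenever it contains $b_j$, it contains an element of every index below $j$. To augment $X$ from a larger $Y$, take the element of $Y$ with the least index absent from $X$. Inside a feasible set each index names at most one element, so both local properties hold.

Put $w(b_j)=0$, $w(a_1)=1$, and $w(a_j)=2^{j-2}$ for $j\ge2$. The algorithm may start with $a_1$. After $a_1,\ldots,a_{j-1}$, the continuations are $b_j,a_j,\ldots,a_k$, and both $b_j$ and $a_j$ raise $W$ by the minimum amount $2^{j-2}$. The algorithm may thus return $\{a_1,\ldots,a_k\}$, with $W=2^{k-1}$. The solution $\{a_1,b_2,\ldots,b_k\}$ has $W=k$. □

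The ties are inessential. If $w(a_j)=(1-\varepsilon)\sum_{i<j}w(a_i)$ for $j\ge2$ and $\varepsilon>0$ is small, every run returns $\{a_1,\ldots,a_k\}$, and the ratio tends to $2^{k-1}/k$ as $\varepsilon\to0$.

## 0.5 Upper Bounds by Enumeration

The next proposition is a simple version of the known trade-off between enumeration and accuracy for monotone minimization problems [Cygan, Kowalik, and Wykurz 2009] [Esmer et al. 2023]. A proof is included because, in one application, the costs are not known in advance.

**Proposition 5:** Let $\mathcal G$ be either the feasible $k$-sets of a greedoid or the supports for a fixed element of an antimatroid. Let $c$ assign nonnegative costs to $E$, and let $1\le\lambda\le n$ be an integer. With $O(8^\lambda n^2\log n)$ queries one can find a member of $\mathcal G$ whose cost is at most $8n/\lambda$ times the minimum. The cost of an element is inspected only after a support for it has been found.

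**Proof:** To *grow in* $S\subseteq E$, start from $\emptyset$ and add continuations belonging to $S$ until a member of $\mathcal G$ is reached or no addition is possible. This takes at most $n^2$ queries. Until $\mathcal G$ is reached, the current set $X$ has a continuation in every $Y\in\mathcal G$: augment from $Y$ in the first case and from $X\cup Y$ in the second. Growth therefore succeeds whenever $S$ contains a member of $\mathcal G$.

Let $Y\in\mathcal G$ have minimum cost $c^*$. First grow in $E$, always taking a cheapest continuation, and let $c_0$ be the largest cost taken. Then $c_0\le c^*\le nc_0$. If $c_0=0$ we are done. Otherwise one of the numbers $U=2^ic_0$, for $0\le i\le\lceil\log n\rceil$, satisfies $c^*\le U\le2c^*$.

Partition $E$ into $E_1,\ldots,E_\lambda$, each of size at most $2n/\lambda$. For each candidate $U$ and each vector of nonnegative integers $(u_1,\ldots,u_\lambda)$ with sum at most $2\lambda$, grow in
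$$S=\bigcup_i\{y\in E_i:c(y)\le u_iU/\lambda\}.$$
Membership in $S$ needs to be tested only for continuations. There are $\binom{3\lambda}{\lambda}\le8^\lambda$ vectors. Return the cheapest member of $\mathcal G$ found.

For the correct $U$, the vector $u_i=\lceil\lambda c(Y\cap E_i)/U\rceil$ is among those tried. Its set $S$ contains $Y$, and
$$c(S)\le\frac{2n}{\lambda}\cdot2\lambda\cdot\frac U\lambda\le\frac{8n}{\lambda}c^*.\qquad\square$$

**Theorem 4:** With $Q$ queries, deterministic algorithms attain ratio $O(n^2/\log Q)$ on all greedoids, and ratio $O(n/\log Q)$ under either the intersection property or the union property.

**Proof:** Put $\lambda=\lfloor(\log Q)/15\rfloor$. Each algorithm below makes $O(8^\lambda n^3\log n)=O(Q^{19/20}\log Q)$ queries, which is at most $Q$ for large $n$.

On an arbitrary greedoid, apply Proposition 5 with $c=w$. By (1) the ratio is at most $8nk/\lambda$.

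Under the intersection property, apply it with $c=v$, computing each value by Proposition 1 when first needed. The ratio is at most $8n/\lambda$.

On an antimatroid, find for every $x$ a support $P_x$ with $w(P_x)\le(8n/\lambda)v(x,E)$. Number the elements $e_1,e_2,\ldots$ in nondecreasing order of $w(P_x)$. Concatenate feasible orderings of $P_{e_1},P_{e_2},\ldots$ and keep only the first occurrence of each letter. The resulting word is feasible by the union property. Let $X$ consist of its first $k$ letters.

The $j$th letter comes from some $P_{e_i}$ with $i\le j$. For $j\le k$, it is supported inside $X$ by a prefix of the ordering of $P_{e_i}$. Thus, for an optimal solution $Y$,
$$W(X)\le\sum_{j=1}^k w(P_{e_j})\le\sum_{y\in Y}w(P_y)\le\frac{8n}\lambda W(Y).\qquad\square$$

## 0.6 Antimatroids: Union without Intersection

This section and the next two share the following notation. Put
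$$m=\lfloor n/18\rfloor,\qquad t=\lceil\log Q\rceil+3,$$
so that $t\le m/2$ and $(Q+n^3)2^{-t}\le1/4$. Let $H$ be a set of $2m$ elements of weight 1. All other elements have weight 0. If $T$ is a uniformly random $t$-subset of $H$, then
$$\Pr[T\subseteq X]\le2^{-t}\quad\text{for each fixed }X\text{ with }|X\cap H|\le m.\tag{3}$$

The greedy algorithm is optimal on antimatroids [Boyd 1988, Theorem 7], but its steps require values to be computed. Membership queries are not an adequate substitute.

**Theorem 5:** Every ratio attainable with $Q$ queries on antimatroids is $\Omega(n/\log Q)$.

**Proof:** Let $E$ be the disjoint union of $H$ and four sets $Z_1,\ldots,Z_4$ of size $4m$, and let $k=4m$. Define
$$\mathcal F_0=\{X:X\subseteq H\text{ or }|X\cap H|\ge m\},\qquad
\mathcal F_{T,i}=\mathcal F_0\cup\{X:T\subseteq X\subseteq H\cup Z_i\}.$$
Both families are closed under union. Deleting an element outside $H$ preserves feasibility, and all subsets of $H$ are feasible. Hence both are antimatroids. In $\mathcal F_{T,i}$, the set $T$ together with $k-t$ elements of $Z_i$ has $W\le4mt$.

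Choose $T$ and $i$ independently and uniformly. Fix the random choices of an algorithm, and let $X$ be its output on $\mathcal F_0$. By (3) and Proposition 2(a), it also outputs $X$ on $\mathcal F_{T,i}$ with probability at least $7/8$.

If $|X|\ne k$, this output is not a solution. Otherwise $|X-H|\ge2m$. For all but at most one $i$, at least $m$ elements of $X$ then lie outside $H\cup Z_i$. In $\mathcal F_{T,i}$, every support for such an element has weight at least $m$. The algorithm therefore finds a solution with $W<m^2$ with probability at most $1/8+1/4$. Its ratio is at least $m/(4t)$. □

## 0.7 Intersection without Local Union

Boyd's Theorem 9 assumes both the intersection and local union properties. The second assumption cannot be removed.

**Theorem 6:** Every ratio attainable with $Q$ queries on greedoids with the intersection property is $\Omega(n/\log Q)$.

**Proof:** Let $E=H\cup Z$, where $Z$ consists of $m$ new elements, and let $k=m$. For $T\subseteq H$, let $\mathcal F_T$ consist of the sets $X$ with $|X|\le m$ that satisfy
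$$T\subseteq X\quad\text{or}\quad|X\cap Z|\le1.$$
This family is closed under intersection.

To verify augmentation, let $X,Y$ be feasible with $|X|<|Y|$. Any element of $H-X$ can be added to $X$, so assume $Y\cap H\subseteq X$. If $T\subseteq X$ or $X\cap Z=\emptyset$, any element of $Y-X$ can be added. Otherwise $T\not\subseteq Y$, and $|Y|\le|X\cap H|+1\le|X|$, a contradiction.

All singletons are feasible, so $W=w$ on feasible sets. If $|T|=t$, then $\mathrm{OPT}(\mathcal F_T)\le t$. No feasible set contains $H$, so $\mathrm{OPT}(\mathcal F_H)=m-1$. Apply Proposition 2(b) with $\mathcal F_0=\mathcal F_H$ and a random $t$-set $T$. By (3) we may take $p=2^{-t}$, and the ratio is at least $(m-1)/t$. □

## 0.8 Local Intersection Alone

With only local intersection, an element can have different values in different solutions. This costs another factor of order $n$.

Let $E$ be the disjoint union of $H$, $G=\{g_1,\ldots,g_{m-t}\}$, and $Z=\{z_1,\ldots,z_{m-t}\}$. Write $X^0=X-Z$, and fix $T\subseteq H$.

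**Definition:** A set $X$ is *admissible* if $T\subseteq X$ or $|X-H|\le2$. It is *grounded* if $z_i\in X$ implies $g_i\in X$. The family $\mathcal F_T$ consists of the sets of the following two types.

1. $|X^0|<m$, and $X$ is admissible and grounded.
2. $|X^0|=m$, and $X^0$ is admissible.

**Proposition 6:** For every $T\subseteq H$, $(E,\mathcal F_T)$ is a greedoid with the local intersection property.

**Proof:** Every admissible grounded set with $|X^0|\le m$ is feasible. Let $X,Y$ be feasible with $|X|<|Y|$. If $X$ has type 2, then $Y-X$ contains an element of $Z$, which can be added. If $X$ has type 1, any element of $H-X$ can be added. We may therefore assume that $X$ has type 1 and $Y\cap H\subseteq X$.

Suppose that $T\subseteq X$ or $|X-H|\le1$. Every one-element extension of $X$ is then admissible. If $Y-X$ meets $G$, add such an element. Otherwise $Y^0\subseteq X^0$, so $Y$ has type 1 and is grounded. Any $z_i\in Y-X$ then has $g_i\in X$ and can be added.

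It remains to consider $T\not\subseteq X$ and $|X-H|=2$. Here $T\not\subseteq Y$. If $Y$ had type 1, then $|Y|\le|X\cap H|+2=|X|$. Thus $Y$ has type 2, with $|Y\cap G|\le2$ and
$$|X\cap H|\ge|Y\cap H|\ge m-2.$$
Since $X$ is grounded and $X-H\neq\emptyset$, it meets $G$. The inequality $|X^0|<m$ now forces $|X\cap H|=m-2$, $|X\cap G|=1$, and $|Y\cap G|=2$. Adding an element of $(Y-X)\cap G$ to $X$ gives a set of type 2.

For local intersection, let $X,Y\subseteq V$ all be feasible. If $X$ and $Y$ have type 1, so does $X\cap Y$. If both have type 2, then $X^0=Y^0=V^0$ and $X\cap Y$ has type 2. If $X$ has type 1 and $Y$ has type 2, then $X^0\subseteq V^0=Y^0$. In this case $X\cap Y$ arises from $X$ by deleting elements of $Z$, and it has type 1. □

**Theorem 7:** Every ratio attainable with $Q$ queries on greedoids with the local intersection property is $\Omega(n^2/\log Q)$.

**Proof:** Let $k=2m-t$. If $|T|=t$, then $T\cup G\cup Z$ is a solution in $\mathcal F_T$. The singletons of $T$ and the pairs $\{g_i,z_i\}$ are feasible, so this solution has $W=t$.

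In $\mathcal F_H$, the solutions are the sets $X$ of type 2 containing $Z$, and each has $|X\cap G|\le2$. If $g_i\notin X$, a support for $z_i$ inside $X$ is not grounded. It therefore has type 2, contains $X^0$, and weighs at least $m-2$. Hence
$$\mathrm{OPT}(\mathcal F_H)\ge(m-t-2)(m-2).$$
The families $\mathcal F_T$ and $\mathcal F_H$ can disagree only on sets with $T\subseteq X$ and $|X\cap H|\le m$. By (3) and Proposition 2(b), the ratio is at least $(m-t-2)(m-2)/t$. □

## 0.9 Local Poset Greedoids: Branchings over a Matroid

The preceding bounds decrease as the number of queries grows. For local poset greedoids the ratio stays linear throughout the range of Theorem 1. The examples are polymatroid greedoids [Korte and Lovász 1985] of a particularly simple kind.

**Definition:** Consider a graph with a root $r$ and a matroid on its other vertices. For a set $X$ of edges, let $f(X)$ be the matroid rank of the set of non-root endpoints of $X$. The feasible sets of the *matroid branching greedoid* are the edge sets having an ordering $x_1\ldots x_j$ with $f(\{x_1,\ldots,x_i\})=i$ for every $i$.

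A free matroid gives the undirected branching greedoid. A star centered at $r$ gives the matroid itself. The greedy algorithm is optimal in both cases. For their combination we prove the following.

**Theorem 8:** There is a constant $\delta>0$ such that, for all sufficiently large $n$, no randomized algorithm attains ratio $\delta n$ with $2^{\delta n}$ queries on matroid branching greedoids with at most $n$ elements. This holds even when all weights are 1 and $k$ is the rank.

**Theorem 9:** There is a constant $\delta'>0$ such that attaining ratio $\delta'|E|$ on matroid branching greedoids is NP-hard. This holds even for unit weights and an explicitly given graph whose vertex matroid is the direct sum of a uniform matroid and a free matroid.

The proofs follow several propositions. The first is due to Korte and Lovász [1985].

**Proposition 7:** Every matroid branching greedoid is a local poset greedoid.

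**Proof:** The function $f$ is monotone and submodular. Given feasible $X,Y$ with $|X|<|Y|$, take the first edge in a feasible ordering of $Y$ that raises $f(X)$. The endpoints of the preceding edges are spanned by those of $X$. By submodularity the increase is exactly 1, which proves augmentation.

Let $X\subseteq Z$ with $Z$ feasible. Adding the elements of $X$ in a feasible order of $Z$ raises $f$ by at least 1 at each step. Thus $f(X)\ge|X|$, with equality exactly when $X$ is feasible. By submodularity, the subsets of $Z$ attaining equality are closed under union and intersection. □

Let $\Phi$ be a system of constraints on $N$ Boolean variables. Suppose that each constraint involves between 1 and 16 variables and each variable occurs in at most 8 constraints. The set of *literals* is $L=\{1,\ldots,N\}\times\{0,1\}$. For an assignment $a\in\{0,1\}^N$, put
$$A_a=\{(j,a_j):1\le j\le N\}.$$

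**Definition:** The *clauses* of $\Phi$ are the following subsets of $L$, counted with multiplicity.

1. For each variable $j$, the set $\{(j,0),(j,1)\}$.
2. For each constraint and each assignment $\tau$ to its variables that violates it, the set of literals $(j,1-\tau_j)$ over those variables.

A set *misses* a clause if it is disjoint from it. If $a$ satisfies $\Phi$, then $A_a$ misses no clause.

**Proposition 8:** If $B\subseteq L$ has $N$ elements and misses $u$ clauses, then some assignment $a$ has $|B-A_a|\le u$ and violates at most $8u$ constraints.

**Proof:** Let $u_0\le u$ be the number of variables with no literal in $B$. Since $|B|=N$, exactly $u_0$ variables have both literals in $B$. Choose $a$ with $(j,a_j)\in B$ whenever possible. Then $|B-A_a|=u_0$.

If a violated constraint involves none of the doubled variables, $B$ misses the clause associated with this violation. The number of violated constraints is therefore at most $8u_0+(u-u_0)\le8u$. □

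Let $M$ be a matroid of rank $N$ on $L$ in which all sets of at most $b$ elements are independent, where $b\ge1$. Form a graph by joining a root $r$ to every literal and adding, for each clause, a vertex joined to its literals. Give the non-root vertices the direct sum of $M$ and the free matroid on the clause vertices.

Denote the resulting matroid branching greedoid by $\mathcal F(\Phi,M)$. Its rank $k$ is $N$ plus the number of clauses: the root edges to a basis of $M$, followed by one edge at each clause vertex, form a feasible word. All weights are 1.

**Proposition 9:** In $\mathcal F(\Phi,M)$ the following hold.

(a) If $A_a$ is a basis of $M$ for some satisfying assignment $a$, then $\mathrm{OPT}\le2k$.

(b) If every basis of $M$ misses at least $s$ clauses, then $\mathrm{OPT}\ge sb$.

**Proof:** (a) Take the root edges to $A_a$, and join each clause $C$ to one literal $\ell\in C\cap A_a$. The sets $\{r\ell\}$ and $\{r\ell,\ell C\}$ are feasible, so every value in this solution is at most 2.

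(b) Fix a feasible ordering of a solution $X$. Each edge has at most one endpoint in each summand of the vertex matroid, and it raises $f$ by 1. Hence exactly one of its non-root endpoints lies outside the span of the earlier endpoints. Call this its *head*. The $k$ heads are distinct and independent, so they consist of all the clause vertices and a basis $B$ of $M$.

Let $C$ be a clause missed by $B$, and let $x=\ell C$ be the edge with head $C$. Then $\ell\notin B$. Consider any support $P\subseteq X$ for $x$. The heads of its edges are $|P|=f(P)$ independent endpoints of $P$, so they span $\ell$. The literals among these heads therefore form a subset of $B$ that spans $\ell$ in $M$. This subset together with $\ell$ is dependent, which forces $|P|\ge b$.

Thus at least $s$ edges of $X$ have value at least $b$. □

**Proof of Theorem 9:** Feige [1998] shows that, for some $\varepsilon>0$, the following problem is NP-hard. The input is a 3-CNF formula on $N$ variables in which every disjunction has three distinct variables and every variable occurs exactly five times. One must distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the $5N/3$ disjunctions.

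Take the disjunctions as the constraints of $\Phi$, and let $M$ be uniform of rank $N$. Then $b=N$, $|E|=9N$, and $k\le4N$. In the first case, $\mathrm{OPT}\le8N$. In the second, Proposition 8 shows that every basis misses at least $5\varepsilon N/24$ clauses, so $\mathrm{OPT}>\varepsilon N^2/5$. Since $W$ can be evaluated in polynomial time, ratio $\varepsilon|E|/360$ distinguishes the cases. □

For Theorem 8 the algorithm has unlimited computation and can solve $\Phi$, so the difficulty must come from $M$. We will make every $N$-set that misses few clauses dependent, except in the vicinity of one hidden satisfying assignment. This is compatible with the matroid axioms when the nearly satisfying assignments form small, well-separated clusters.

The next proposition is the usual random construction of an expander code. For a binary vector $u$, let $|u|$ denote its number of ones.

**Proposition 10:** Let $s$ be a positive integer and $N=18000s$. There is an $(N/2)\times N$ matrix $D$ over $GF(2)$, with at most 8 ones per column and 16 per row, such that $|Du|\ge2|u|$ whenever $|u|\le18s$.

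**Proof:** Give each column 8 half-edges and each row 16, and match the two sides uniformly at random. For $1\le j\le N/1000$, the probability that some $j$ columns have at most $5j$ neighboring rows is at most
$$\binom Nj\binom{N/2}{5j}\left(\frac{10j}N\right)^{8j}\le\left(1000e^6\frac{j^2}{N^2}\right)^j<0.41^j.$$
These bounds sum to less than 1, so some matching avoids all these events. Let $D$ record its edge multiplicities modulo 2.

For $j\le18s$, the $8j$ edges leaving any $j$ columns reach at least $5j$ rows. At least $2j$ of those rows receive exactly one of these edges. Each such row gives a one in the sum of the columns. □

The following is a special case of Theorem 6 of Bérczi et al. [2022].

**Proposition 11:** Let $1\le b<N$, and let $\mathcal A$ be a family of $N$-subsets of $L$ whose pairwise intersections have size at most $2b-N$. The sets $I$ satisfying
$$|I|\le N,\qquad |I\cap A|\le b\quad(A\in\mathcal A)$$
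are the independent sets of a matroid of rank $N$.

**Proof:** Let $I$ be such a set with $|I|<N$. Call $A\in\mathcal A$ tight if $|I\cap A|=b$. Two tight sets would give $|I|\ge2b-(2b-N)=N$, so there is at most one.

If there is none, any element can be added to $I$. If $A$ is tight, any element outside $A\cup I$ can be added. Such an element exists because $|L-A|=N$. One can also be found in any larger independent set $J$, because $|J-A|\ge|J|-b>|I-A|$. □

**Proof of Theorem 8:** Let $s=\lfloor n/(18000\cdot2^{19})\rfloor$ and $N=18000s$. Take $D$ from Proposition 10, and let $\Phi$ consist of the equations $Da=0$ given by its nonzero rows. Each equation produces at most $2^{15}$ clauses of size at most 16. Consequently
$$k\le|E|\le4N+2^{18}N\le2^{19}N\le n.$$

Let $K$ be the kernel of $D$. It has at least $2^{N/2}$ elements, and their pairwise Hamming distances exceed $18s$. Call $a$ *nearly satisfying* if $|Da|\le8s$. If two nearly satisfying assignments have distance at most $18s$, then
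$$2|a+a'|\le|D(a+a')|\le16s,$$
so their distance is at most $8s$.

Extend $K$ to a maximal set $K^*$ of nearly satisfying assignments with pairwise distances exceeding $18s$. By maximality, every nearly satisfying assignment is within $18s$ of a member of $K^*$, and hence within $8s$ of that member.

Put $b=N-9s$. Distinct $a,a'\in K^*$ satisfy
$$|A_a\cap A_{a'}|<N-18s=2b-N.$$
Proposition 11 therefore gives a matroid $M^*$ from the family $\{A_a:a\in K^*\}$. For each $\theta\in K$, it also gives a matroid $M_\theta$ from the same family with $A_\theta$ removed. In all these matroids, sets of at most $b$ elements are independent. We will apply Proposition 2(b) with $\mathcal F(\Phi,M^*)$ as the fixed greedoid and $\mathcal F(\Phi,M_\theta)$, for uniform $\theta\in K$, as the random one.

First, $A_\theta$ is a basis of $M_\theta$. By Proposition 9(a),
$$\mathrm{OPT}(\mathcal F(\Phi,M_\theta))\le2k.$$

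Second, every basis $B$ of $M^*$ misses at least $s$ clauses. Otherwise Proposition 8 gives a nearly satisfying $a$ with $|B-A_a|<s$. Choose $a'\in K^*$ within distance $8s$ of $a$. Then $|B-A_{a'}|<9s$, so $|B\cap A_{a'}|>b$, contradicting independence. By Proposition 9(b),
$$\mathrm{OPT}(\mathcal F(\Phi,M^*))\ge sb.$$

Third, a fixed $I\subseteq L$ has different status in $M_\theta$ and $M^*$ for at most one $\theta$. Indeed, $|I\cap A_\theta|\le b$ must then be the only defining inequality of $M^*$ that $I$ violates.

The feasibility of an edge set $X$ can be decided by growing a maximal feasible word inside $X$. This takes at most $n^2$ evaluations of $f$, each requiring at most $n$ independence tests in the matroid on $L$. Considering the tests made for $M^*$, we see that the two greedoids disagree about $X$ with probability at most
$$p=n^32^{-N/2}.$$

Since $N=\Theta(n)$, we have $(2^{\delta n}+n^3)p<1/2$ for small $\delta$ and large $n$. By Propositions 7 and 2(b), every ratio attainable with $2^{\delta n}$ queries is at least
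$$\frac{sb}{2k}\ge\frac{sN/2}{2^{20}N}=\frac{s}{2^{21}}=\Omega(n).$$
Decreasing $\delta$ if necessary completes the proof. □

**Proof of Theorem 1:** The greedy algorithm is optimal on interval greedoids with the intersection property [Boyd 1988, Theorem 9]. By Proposition 1 it needs at most $n^2+n^3$ queries there. In an antimatroid $E$ is feasible, so local intersection implies intersection. This accounts for the three entries equal to 1.

Prim's rule makes at most $n^2$ queries, so Theorem 2, Proposition 7, and Theorem 8 give the two entries $\Theta(n)$. Theorem 4 gives the remaining upper bounds, and Theorems 5, 6, and 7 match them. □

## 0.10 Conclusions

Removing the union closure property from Boyd's third theorem changes the ratio of the greedy algorithm from 1 to $2^{k-1}/k$. It changes the best ratio obtainable with subexponentially many queries from 1 to $\Theta(n)$.

Boyd suspected that the union or intersection property always lies behind the success of the greedy algorithm. Theorem 1 does not decide this for individual greedoids, but it gives a counterpart for classes. Among the nine classes, a bounded ratio is attainable with $2^{\delta n}$ queries exactly when one of the two properties is assumed globally.

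The results depend little on the choice of oracle. A basis of any subset can be found with $n^2$ membership queries. Under local intersection, values on feasible sets can be computed at the same cost. Supplying oracles for both tasks therefore changes only the antimatroid entry, which becomes 1 by Boyd's Theorem 7.

Some questions are left open. The constants in Theorems 8 and 9 are very small, and we have not determined the best constant in the linear ratio. Nor does Theorem 1 classify greedoids that have the union closure property but lack one of the two local properties.
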